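# Axis-Parallel Trees are Adaptive to Intrinsic Dimension, at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition trees with oblique cuts are known to shrink their cells at a rate governed by the local covariance dimension $d$ of the data. Verma, Kpotufe and Dasgupta left open whether axis-parallel cuts can do the same. We show that they can. Our tree is a balanced $k$-d tree that makes only median cuts, on coordinates sampled in proportion to their variance. It halves the average cell diameter every $O(d)$ levels in any ambient dimension, with no rotation and no outlier removal. Measured by average depth, the rate can be made $(1+o(1))d$ as the data become flatter, and no binary tree of any kind can improve on $d$. The same rates hold, down to the noise level, for every distribution near a $d$-dimensional manifold. In contrast, the standard rules for choosing a coordinate fail even when $d=1$.

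## 1 INTRODUCTION

A spatial partition tree is useful for quantization, regression or search to the extent that its cells become small quickly. In $\mathbb R^D$ it can take $D$ levels to halve their diameter. One hopes to do better when the data have intrinsic dimension $d\ll D$.

[DF08] showed that random projection trees do so. They also gave a set of Assouad dimension $O(\log D)$ on which $k$-d trees need $D$ levels. [VKD09] then compared the common trees using *local covariance dimension*, a notion that tolerates noise and can be estimated from data. Suppose each cell has all but a sufficiently small fraction of its variance in $d$ directions, and outliers are removed by additional spherical cuts. Then random projection and 2-means trees halve diameters every $O(d)$ levels, and PCA trees every $O(d^2)$ levels. Whether axis-parallel rules adapt to this notion was left open.

Later work gives partial answers. A $k$-d tree becomes adaptive after a random rotation [Vem12], but its cuts then no longer test single features. For data in a $d$-dimensional affine subspace, random cut trees halve the maximum diameter within $O(d^2\log d)$ levels, and this survives noise whose coordinatewise bounds have a small sum [Guh26]. Dyadic trees attain intrinsic rates with constants depending on $D$ [SN06]. Axis-parallel trees built from a reference clustering can compete with $k$-means in their number of leaves [MS22], though they need not be shallow. The behavior of $k$-d trees on data of low intrinsic dimension is still described as open in [BD26].

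We settle the question of [VKD09]. Adaptivity turns out to depend on how the coordinate is chosen.

> Draw a coordinate with probability proportional to its variance in the cell. Split at medians along it until its spread is below a fixed fraction of its initial standard deviation, then draw again. If the cells have covariance dimension $d$, or the data lie on a $d$-dimensional manifold, the average diameter halves every $O(d)$ levels, whatever the value of $D$.

The guarantees (Propositions 3 and 4) go beyond those of [DF08, VKD09] for oblique trees in three ways.

- The leading constant can be made optimal. The rate is $(1+o(1))d$ in average depth, and $(1+o(1))d+4$ at a fixed level.
- Any fixed fraction $\epsilon<1$ of the variance may lie outside the top $d$ directions.
- The hypothesis on the tree's own cells can be dropped. For every data set, the bound holds up to a multiple of the mean squared distance to a subspace or manifold.

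All our upper bounds concern average diameter, not maximum diameter. We also show that the cyclic, largest-spread and largest-variance rules can need $\Omega((\epsilon D)^{1/3})$ levels when $d=1$ (Proposition 6).

Sampling by variance is borrowed from adaptive column sampling [DV06] and randomly pivoted Cholesky [CETW25, Epp26]. Those methods observe a coordinate exactly and regress on it linearly, whereas a tree learns one bit per level and conditions on it. Our potential function draws on the determinant arguments of volume sampling [DV06] and stochastic localization [Eld20], and its form resembles the capacity of [Gur08]. For manifolds we combine the separation of net points, as in [DF08], with reweighting, as in [Wel88].

## 2 INTRINSIC DIMENSION

### 2.1 LOCAL COVARIANCE DIMENSION

For a positive semidefinite matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ and an integer $d\ge1$, write $T_d(\Sigma)=\sum_{j>d}\lambda_j$. If $\Sigma$ is the covariance of $X$, this is the least mean squared distance from $X$ to an affine $d$-plane.

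**Definition 1** ([DF08, VKD09]). *A distribution with covariance $\Sigma$ has covariance dimension $(d,\epsilon)$ if $T_d(\Sigma)\le\epsilon\operatorname{tr}\Sigma$.*

### 2.2 MANIFOLDS

**Definition 2.** *A compact set $S\subset\mathbb R^D$ is $(d,\tau)$-smooth if for each $x\in S$ there is an affine $d$-plane $L_x$ with $\operatorname{dist}(y,L_x)\le\|y-x\|^2/(2\tau)$ for all $y\in S$.*

A compact $d$-dimensional submanifold of reach at least $\tau$ has this property [Fed59, Theorem 4.18].

Small pieces of a smooth set have low covariance dimension (compare [DK10]). Let $X,Y$ be independent draws from a distribution on $S\cap B(x_0,r)$ with covariance $\Sigma$. Then

$$T_d(\Sigma)\le\mathbb E\operatorname{dist}(Y,L_X)^2\le\frac{\mathbb E\|X-Y\|^4}{4\tau^2}\le\frac{2r^2}{\tau^2}\operatorname{tr}\Sigma. \tag{1}$$

## 3 SPATIAL PARTITION TREES

Let $\mu$ be the empirical distribution of a data set of diameter $\Delta$. None of our bounds depends on the number of points. The proofs apply to any distribution of bounded support, reading "every point" as "almost every point".

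A *median split* gives each child exactly half of the mass of its parent. Mass lying on the threshold is shared between the children if necessary, and a shared point is routed at random in proportion to its shares. The *spread* of a coordinate is its largest value minus its smallest value over the data in a cell.

The tree has one parameter, $\gamma\in(0,1]$.

**Procedure** `Grow`(cell $A$)

> **if** $A$ contains a single point **then return** leaf
> $\sigma_i^2\leftarrow$ variance of coordinate $i$ in $A$, for $i=1,\dots,D$
> draw $i$ with probability $\pi_i=\sigma_i^2/\sum_j\sigma_j^2$
> **return** `Slice`$(A,i,\gamma\sigma_i)$

**Procedure** `Slice`(cell $A$, coordinate $i$, width $h$)

> **if** coordinate $i$ has spread at most $h$ in $A$ **then return** `Grow`$(A)$
> $(A_{\rm left},A_{\rm right})\leftarrow$ median split of $A$ along coordinate $i$
> **return** (`Slice`$(A_{\rm left},i,h)$, `Slice`$(A_{\rm right},i,h)$)

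We call the splits that follow one draw a *round*, and the cells in which the round ends its *slabs*. The rule does not know $d$, and routing a query costs one scalar comparison per level.

### 3.1 NOTIONS OF DIAMETER

A cell $A$ has conditional distribution $\mu_A$, covariance $\Sigma_A$ and variance $V(A)=\operatorname{tr}\Sigma_A$. As in [VKD09], the average diameters of a cell and of a partition $\mathbf A$ are given by

$$\Delta_a^2(A)=\mathbb E_{X,Y\sim\mu_A}\|X-Y\|^2=2V(A),\qquad \Delta_a^2(\mathbf A)=\sum_{A\in\mathbf A}\mu(A)\Delta_a^2(A).$$

Thus $\Delta_a^2(\mathbf A)/2$ is the error of quantizing each point to the mean of its cell. If $A$ is partitioned into cells $B$, the law of total covariance gives

$$\sum_B\mu_A(B)\Sigma_B\preceq\Sigma_A. \tag{2}$$

Let $\mathbf A_l$ be the partition at level $l$, and $\mathbf B_m$ the partition after $m$ rounds. Leaves persist in all later partitions. We say that diameter *halves every $H$ levels* if it is bounded by a constant times $2^{-l/H}$ at depth $l$.

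## 4 THEORETICAL GUARANTEES

Draw $X\sim\mu$ independently of the tree, and let $A_l\in\mathbf A_l$ and $B_j\in\mathbf B_j$ be its cells. Round $j$ leads from $B_j$ to $B_{j+1}$, and $B_0=\mathcal X$ is the root. Let $\mathcal F_j$ record $B_0,\dots,B_j$ and the coordinates drawn before round $j$. Given $\mathcal F_j$, the point $X$ has law $\mu_{B_j}$.

By (2), $V_j=V(B_j)$ is a supermartingale. We write $\mathbb E[Z;E]$ for $\mathbb E[Z\mathbf 1_E]$, and put

$$\Lambda=\log_2(1/\gamma)+9.$$

### 4.1 THE VARIANCE SAMPLING RULE

#### 4.1.1 The Length of a Round

A round is short for most points, however heavy the tails of the data. This lets us convert rounds into levels.

**Proposition 1.** *For every data set, $\mathbb E\operatorname{depth}(B_m)\le m\Lambda$. Moreover, if $\mathbb EV_m\le R+C_0\,4^{-m\Lambda/H}$ for all $m$, then for all $l$,*

$$\mathbb EV(A_l)\le R+\big(4^{\Lambda/H}C_0+\Delta^2/2\big)\,4^{-l/(H+4)}.$$

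*Proof.* Condition on the cell that starts a round and on the coordinate $i$ drawn. Let $L$ be the number of levels that $X$ spends in the round.

After $j$ levels, the unfinished pieces have relative mass $2^{-j}$ each. Their ranges along coordinate $i$ are longer than $\gamma\sigma_i$ and have disjoint interiors. So at most $2u/\gamma+2$ of them come within $u\sigma_i$ of the mean. By Chebyshev's inequality the others have total mass at most $u^{-2}$. Hence

$$\Pr(L>j)\le u^{-2}+(2u/\gamma+2)2^{-j}.$$

If $\gamma2^j\ge1$, the choice $u=(\gamma2^j)^{1/3}$ gives $\Pr(L>j)\le5(\gamma2^j)^{-2/3}$. Otherwise this bound is trivial. It follows that $\Pr(\gamma2^L>x)\le8x^{-2/3}$ for all $x>0$, and so

$$\mathbb E(\gamma2^L)^{1/2}\le\int_0^\infty\min(1,8y^{-4/3})\,dy<20<2^{9/2}.$$

Thus $\mathbb E2^{L/2}\le2^{\Lambda/2}$. Iterating gives $\mathbb E2^{\operatorname{depth}(B_m)/2}\le2^{m\Lambda/2}$, and Jensen's inequality yields the first claim.

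When $\operatorname{depth}(B_m)\le l$, the cell $A_l$ is $B_m$ or one of its descendants. By (2) and Markov's inequality,

$$\mathbb EV(A_l)\le\mathbb EV_m+\tfrac12\Delta^2\,2^{(m\Lambda-l)/2}.$$

Take $m=\lfloor lH/((H+4)\Lambda)\rfloor$. □

#### 4.1.2 The Progress Made in a Round

Variance is too crude a measure of progress. On a $d$-dimensional cube, the first round removes at most a $1/d$ fraction of it, however small $\gamma$ is. The determinant of the covariance does fall by a factor of order $\gamma^2$, but it is sensitive to noise in the other $D-d$ directions. We use a regularized determinant.

Fix real numbers $p>d$ and $\theta>0$, which appear only in the analysis. For $\Gamma\succeq0$ define

$$F(\Gamma)=\frac pe\,\inf_{t>0}\ \frac1t\exp\left(\frac{\ln\det(I+t\Gamma)+\theta t\operatorname{tr}\Gamma}{p}\right).$$

Since $0\le\ln\det(I+t\Gamma)\le t\operatorname{tr}\Gamma$ and $\inf_t e^{ta/p}/t=ea/p$,

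$$\theta\operatorname{tr}\Gamma\le F(\Gamma)\le(1+\theta)\operatorname{tr}\Gamma. \tag{3}$$

The function $F$ is monotone in the semidefinite order and homogeneous of degree one. The set $\{F\ge1\}$ is convex, being an intersection over $t$ of superlevel sets of concave functions.

For nonzero $\Gamma_1,\Gamma_2$, the matrix $(\Gamma_1+\Gamma_2)/(F(\Gamma_1)+F(\Gamma_2))$ is a convex combination of the matrices $\Gamma_k/F(\Gamma_k)$, so it lies in this set. Hence $F$ is superadditive. Together with monotonicity, this gives, for countably many weights $\alpha_k\ge0$,

$$\sum_k\alpha_kF(\Gamma_k)\le F\Big(\sum_k\alpha_k\Gamma_k\Big). \tag{4}$$

The contraction in one round is governed by

$$\kappa=\frac\gamma2+\sqrt{\frac{p\,(\epsilon+\theta)}{p-d}}. \tag{5}$$

In the next statement, think of $\Gamma$ as the covariance of a cell, and of $\Gamma^{(i)}$ as the average covariance of its slabs along coordinate $i$. The extra generality is needed for manifolds.

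**Proposition 2.** *Let $\sigma_1,\dots,\sigma_D\ge0$ and $V=\sum_i\sigma_i^2>0$. Let $\Gamma\succeq0$ satisfy $\operatorname{tr}\Gamma\le V$ and $T_d(\Gamma)\le\epsilon V$. For each $i$, suppose $0\preceq\Gamma^{(i)}\preceq\Gamma$ and $\Gamma^{(i)}_{ii}\le\gamma^2\sigma_i^2/4$. Then*

$$\sum_i\frac{\Gamma_{ii}}V\,F(\Gamma^{(i)})\le\kappa^{2/p}F(\Gamma).$$

*Proof.* We may assume $\Gamma\ne0$. The expression defining $F(\Gamma)$ diverges as $t\to0$ and as $t\to\infty$, so the infimum is attained at some $t$. Put $G=(I+t\Gamma)^{-1}$ and $M=\Gamma G$. Stationarity reads

$$t\operatorname{tr}M+\theta t\operatorname{tr}\Gamma=p.$$

Now $t\operatorname{tr}M=\sum_jt\lambda_j/(1+t\lambda_j)\le d+tT_d(\Gamma)$, so $p-d\le t(\epsilon+\theta)V$. Therefore

$$\operatorname{tr}M\le\frac pt\le\frac{p(\epsilon+\theta)}{p-d}\,V. \tag{6}$$

Let $r_i=\det(I+t\Gamma^{(i)})/\det(I+t\Gamma)\le1$. We claim that

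$$\Gamma_{ii}\,r_i\le\Big(\sqrt{\Gamma^{(i)}_{ii}}+\sqrt{M_{ii}}\Big)^2. \tag{7}$$

Put $P=\Gamma-\Gamma^{(i)}\succeq0$. If $P_{ii}=0$, the claim follows from $r_i\le1$. Otherwise let $y=Pe_i/\sqrt{P_{ii}}$. By Cauchy–Schwarz, $yy^\top\preceq P\preceq\Gamma$. Hence $y=\Gamma^{1/2}v$ for some $v$ with $\|v\|\le1$, and $\Gamma^{(i)}\preceq\Gamma-yy^\top$. The rank-one determinant formula and the identity $t\Gamma^{1/2}G\Gamma^{1/2}=I-G$ give

$$r_i\le1-t\,y^\top Gy=1-\|v\|^2+v^\top Gv.$$

Consider the unit vector $u=\Gamma^{1/2}e_i/\sqrt{\Gamma_{ii}}$, and write $v=au+v'$ with $v'\perp u$. Then $a=\sqrt{P_{ii}/\Gamma_{ii}}$. Set

$$\eta=1-a^2=\Gamma^{(i)}_{ii}/\Gamma_{ii},\qquad g=u^\top Gu=M_{ii}/\Gamma_{ii}.$$

Since $G\preceq I$ and $\|v'\|^2\le\eta$,

$$r_i\le\eta-\|v'\|^2+\big(a\sqrt g+\|v'\|\big)^2\le(\sqrt\eta+\sqrt g)^2.$$

This proves (7).

By (6), (7) and Minkowski's inequality,

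$$\sum_i\frac{\Gamma_{ii}}V\,r_i\le\Big(\frac\gamma2+\sqrt{\operatorname{tr}M/V}\Big)^2\le\kappa^2.$$

Using the same $t$ in the definition of $F(\Gamma^{(i)})$ shows that $F(\Gamma^{(i)})\le r_i^{1/p}F(\Gamma)$. The weights $\Gamma_{ii}/V$ sum to at most one and $p>1$, so Jensen's inequality finishes the proof. □

#### 4.1.3 Diameter Decrease Over Multiple Levels

**Proposition 3** (Adaptivity to covariance dimension). *Choose $d,\epsilon,p,\theta$ so that $\kappa<1$, and let $H=p\Lambda/\log_2(1/\kappa)$. For every data set and all $m,l\ge0$,*

$$\mathbb E\,\Delta_a^2(\mathbf B_m)\le2R+\frac2\theta\,4^{-m\Lambda/H}\Delta_a^2(\mathcal X),\qquad \mathbb E\,\Delta_a^2(\mathbf A_l)\le2R+\frac3{\theta^2}\,4^{-l/(H+4)}\Delta^2,$$

*where the residual $R$ satisfies the following.*

*(i) If every cell that starts a round has covariance dimension $(d,\epsilon)$, then $R=0$. If this holds only for such cells with $V(A)>\delta$, then $R\le\delta$.*

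*(ii) With no assumption at all, $R\le T_d(\Sigma_{\mathcal X})/\epsilon$.*

*Proof.* Let $\omega$ be the first $j$ for which $B_j$ does not have covariance dimension $(d,\epsilon)$, and let $R=\mathbb E[V_\omega;\omega<\infty]$. Part (i) is immediate.

For (ii), let $L$ be the best $d$-plane for $\mu$. On $\{\omega=j\}$,

$$\epsilon V_j<T_d(\Sigma_{B_j})\le\mathbb E[\operatorname{dist}(X,L)^2\mid\mathcal F_j].$$

Take expectations and sum over $j$.

Now suppose $j<\omega$ and $V_j>0$. Let $\Gamma=\Sigma_{B_j}$, and let $\Gamma^{(i)}$ be the average covariance of the slabs that result from drawing $i$. By (2), $\Gamma^{(i)}\preceq\Gamma$. A variable of spread at most $\gamma\sigma_i$ has variance at most $\gamma^2\sigma_i^2/4$. So (4) and Proposition 2 give

$$\mathbb E[F(\Sigma_{B_{j+1}})\mid\mathcal F_j]\le\sum_i\pi_iF(\Gamma^{(i)})\le\kappa^{2/p}F(\Sigma_{B_j}).$$

The resulting inequality is trivial if $V_j=0$. Note that $\theta\le\kappa^2<1$. Iterating and applying (3),

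$$\mathbb E[V_m;\omega\ge m]\le\frac2\theta\,\kappa^{2m/p}V_0=\frac2\theta\,4^{-m\Lambda/H}V_0.$$

Also $\mathbb E[V_m;\omega<m]\le R$, since $V_j$ is a supermartingale. This proves the first bound. The second follows from Proposition 1, because $V_0\le\Delta^2/2$ and $4^{\Lambda/H}=\kappa^{-2/p}\le1/\theta$. □

Recall that $\mathbf B_m$ has expected average depth at most $m\Lambda$. So the diameter halves every $H$ levels of average depth, and every $H+4$ levels of the balanced tree. Two choices of parameters are of interest.

**Fixed $\epsilon$.** If $\gamma<2(1-\sqrt\epsilon)$, then taking $p/d$ large and $\theta$ small gives $\kappa<1$ and $H=O(d)$. The constant depends only on $\gamma$ and $\epsilon$. The setting $\gamma=1$ covers every $\epsilon<1/4$, including both values used in the experiments of [VKD09]. With $\epsilon$ near one, part (ii) says that the quantization error approaches the residual of rank-$d$ PCA to within a factor near one.

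**Small $\epsilon$.** Let $u=\log_2(1/\epsilon)$, $\gamma=\sqrt\epsilon$, $\theta=\epsilon$ and $p=(1+1/u)d$. Then $\Lambda=u/2+9$ and $\log_2(1/\kappa)=u/2-O(\log u)$, so

$$H=d\left(1+O\Big(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\Big)\right).$$

#### 4.1.4 Data Near a Manifold

Inequality (1) does not make Proposition 3(i) applicable to manifolds. A cell of tiny variance can contain a little mass from many distant parts of the manifold, and this mass can dominate its covariance. Earlier analyses remove it by spherical cuts. We show that it can delay our rule in only a small fraction of the rounds.

**Proposition 4** (Adaptivity to manifold dimension). *Let $S$ be $(d,\tau)$-smooth, and let $\mu$ be any distribution with $\Delta\le1$. Put $s^2=\mathbb E\operatorname{dist}(X,S)^2$. For every*

$$H>d\left(1+\frac8{\log_2(2/\gamma)}\right)$$

*and all $m,l\ge0$,*

$$\mathbb E\,\Delta_a^2(\mathbf B_m)\le C\big(s^2+4^{-m\Lambda/H}\big),\qquad\mathbb E\,\Delta_a^2(\mathbf A_l)\le C\big(s^2+4^{-l/(H+4)}\big).$$

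*The constant $C$ depends only on $\gamma,H,d,\tau$ and upper bounds on the covering numbers of $S$. It does not depend on $D$ or $\mu$.*

*Proof.* Put $\beta=4^{-\Lambda/H}$. By Proposition 1 it suffices to show that $\mathbb EV_m\le C(s^2+\beta^m)$.

*Step 1: constants.* The hypothesis on $H$ says that $(\gamma/2)^{2/d}<\beta$. Choose $p>d$, and then $\epsilon,\theta>0$, so that $\kappa^{2/p}<\beta$. Let $r^2=\epsilon\tau^2/32$. Choose a large integer $b$, and then small $w>0$ and $\delta\in(0,\epsilon/4]$, so that

$$\xi:=\frac2\theta\,\kappa^{2(b-1)/p}+b\Big(\frac{2400w^2}{r^2}+4\delta\Big)<\frac{\beta^b}2.$$

Partition $S$ into $K$ *patches* of diameter at most $w/2$. Choose $\nu>0$, and then $\rho\in(0,w/2]$, so that

$$\xi^{-5K^2\nu}(2\xi)^{1/b}\le\beta,\qquad2(2\rho/w)^{2\nu}\le\beta. \tag{8}$$

In each patch fix a finite $\rho$-net, whose points we call *markers*. For a data point $x$, let $\bar x$ be a nearest point of $S$. Let $c(x)$ be a marker in the patch of $\bar x$ that lies within $\rho$ of $\bar x$.

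Since $\mathbb EV_m$ is nonincreasing, we may assume that $m$ is a positive multiple of $b$. Put $n_0=\lceil\nu m\rceil$. Paths that reach a leaf contribute nothing to $\mathbb EV_m$, so we only consider rounds with $V_j>0$.

*Step 2: spoiled points.* In a given round, say that coordinate $i$ *disturbs* $x$ if $|x_i-c(x)_i|>w\sqrt{\pi_i}$. Given $x$ and the past, the drawn coordinate disturbs $x$ with probability at most $\|x-c(x)\|^2/w^2$.

Call $x\in B_j$ *spoiled* if $\|x-\bar x\|>\rho$, or if it was disturbed in at least $n_0$ of the rounds before round $j$. A spoiled point stays spoiled. By Markov's inequality, a union bound over sets of $n_0$ rounds, and (8),

$$\Pr(X\text{ is spoiled in }B_m)\le s^2/\rho^2+2^m(2\rho/w)^{2n_0}\le s^2/\rho^2+\beta^m.$$

Let $z_j$ be the $\mu_{B_j}$-mass of the spoiled points, and let $e_j=\mathbb E[\|X-\bar X\|^2\mid\mathcal F_j]$. Let $\omega$ be the first $j$ with $e_j+z_j>\delta V_j$. Then

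$$\mathbb E[V_m;\omega<m]\le\delta^{-1}\mathbb E[e_\omega+z_\omega;\omega<m]\le C(s^2+\beta^m). \tag{9}$$

*Step 3: few rounds are useful.* Say that coordinate $i$ *separates* the markers $c,c'$ if $|c_i-c'_i|>\sigma_i+2w\sqrt{\pi_i}$. Slabs have width at most $\sigma_i$. So if the drawn coordinate separates $c(x)$ and $c(y)$, and $x,y$ land in the same slab, then it disturbs $x$ or $y$.

Along the path of $X$, give each ordered pair of markers a weight. It starts at one and is halved whenever the drawn coordinate separates the pair. A *class* consists of the marker pairs belonging to one ordered pair of patches. It is *open* while its total weight exceeds $4^{-n_0}$. If $x,y\in B_j$ are unspoiled, their markers have been separated fewer than $2n_0$ times, so their class is open.

A coordinate is *useful* if, in some open class, it separates pairs carrying at least half of the weight. Otherwise it is *idle*. A round is useful if it draws a useful coordinate.

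A useful round multiplies the weight of some open class by at most $3/4$. There are $K^2$ classes and $\log_{4/3}4<5$. So on every path the number of useful rounds is at most

$$J=5K^2\nu m+C. \tag{10}$$

*Step 4: the cell is thin in its idle coordinates.* Let $N$ be the set of idle coordinates at $B_j$. Write $x_N$ for the restriction of $x$ to $N$, and $V_N=\sum_{i\in N}\sigma_i^2$.

Take unspoiled $x,y\in B_j$, and draw $(c,c')$ from their class in proportion to weight. The vector $\zeta=(x-y)-(c-c')$ has norm at most $2w$. An idle coordinate $i$ fails to separate $(c,c')$ with probability more than $1/2$. Hence

$$|x_i-y_i|\le\sigma_i+2w\sqrt{\pi_i}+(2\,\mathbb E\zeta_i^2)^{1/2}.$$

By Minkowski's inequality,

$$\|(x-y)_N\|^2\le(\sqrt{V_N}+5w)^2\le\tfrac32V_N+75w^2.$$

Average over independent $x,y\sim\mu_{B_j}$, using $\Delta\le1$ when either is spoiled. This gives $2V_N\le\frac32V_N+75w^2+2z_j$, so $V_N\le150w^2+4z_j$. Substituting back,

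$$\|(x-y)_N\|^2\le300w^2+6z_j\quad\text{for all unspoiled }x,y\in B_j. \tag{11}$$

*Step 5: a block with no useful round contracts.* Consider the $b$ rounds starting at $j_0$, and condition on $\mathcal F_{j_0}$ with $\omega>j_0$. We claim that

$$\mathbb E[V_{j_0+b};\ \omega\ge j_0+b,\text{ no useful round in the block}]\le\xi V_{j_0}. \tag{12}$$

For $j<\omega$, the variance of $\bar X$ in $B_j$ is at most $2V_j+2e_j\le4V_j$. So there is $x_0\in S$ with $\mathbb E\|\bar X-x_0\|^2\le8V_{j_0}$. Define

$$O=\{x:\|\bar x-x_0\|\le r\},\qquad q_j=1-\mu_{B_j}(O),\qquad\Gamma_j=(1-q_j)\operatorname{Cov}_{\mu_{B_j}}(X\mid X\in O),$$

with $\Gamma_j=0$ if $q_j=1$. The sequence $q_j$ is a martingale, so $\mathbb Eq_j\le8V_{j_0}/r^2$. By (2), $\operatorname{tr}\Gamma_j\le V_j$. For $j<\omega$, applying (1) to $\bar X$ given $X\in O$ yields

$$T_d(\Gamma_j)\le2e_j+2\cdot\frac{2r^2}{\tau^2}\cdot4V_j\le\epsilon V_j.$$

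For independent $X,Y\sim\mu_{B_j}$, let

$$\alpha_i=\tfrac12\mathbb E[(X_i-Y_i)^2;\ X,Y\in O]\le(\Gamma_j)_{ii}.$$

After $i$ is drawn, use an independent coin to label the round *inner* with probability $\alpha_i/\sigma_i^2$, and *outer* otherwise. Add these labels to the history. On the event in (12), either all rounds are inner, or some round is outer and draws an idle coordinate.

Consider the first case. Given $\mathcal F_j$ and $i$, the mean of $\Gamma_{j+1}$ is at most $\Gamma_j$ in the semidefinite order, and its $i$th diagonal entry is at most $\gamma^2\sigma_i^2/4$. The probability that round $j$ is inner with coordinate $i$ is $\alpha_i/V_j$. So for $j<\omega$, Proposition 2 and (2)–(4) give

$$\mathbb E[F(\Gamma_{j+1});\text{inner}\mid\mathcal F_j]\le\kappa^{2/p}F(\Gamma_j),\qquad\mathbb E[V_{j+1};\text{inner}\mid\mathcal F_j]\le\sum_i\alpha_i\le\frac{F(\Gamma_j)}\theta.$$

Apply the first inequality $b-1$ times and the second once. This case contributes at most $\frac2\theta\kappa^{2(b-1)/p}V_{j_0}$.

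For the second case, (2) and (11) give

$$\begin{aligned}\mathbb E[V_{j+1};\text{outer and idle}\mid\mathcal F_j]&\le\sum_{i\in N}(\sigma_i^2-\alpha_i)\\&=\tfrac12\mathbb E\big[\|(X-Y)_N\|^2;\ X\notin O\text{ or }Y\notin O\big]\\&\le300w^2q_j+4z_j.\end{aligned}$$

Here $z_j\le\delta V_j$ when $j<\omega$, and later rounds do not increase the expected variance. Summing over the block, this case contributes at most $b(2400w^2/r^2+4\delta)V_{j_0}$. This proves (12).

*Step 6: conclusion.* Let $U_k$ count those of the first $k$ blocks that contain a useful round, and put $a_k=\mathbb E[\xi^{U_k}V_{kb};\ \omega\ge kb]$. Paths with no useful round in the next block contribute at most $\xi a_k$ to $a_{k+1}$, by (12). The other paths also contribute at most $\xi a_k$, because $U_k$ increases. Hence $a_k\le(2\xi)^k$. By (8) and (10),

$$\mathbb E[V_m;\omega\ge m]\le\xi^{-J}(2\xi)^{m/b}\le C\beta^m.$$

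Adding (9) completes the proof. □

The constant $C$ can be very large, since it accounts for scales at which the manifold does not look flat. It does not affect the rate. With $\gamma=1$ any $H>9d$ is allowed, and as $\gamma\to0$ the threshold tends to $d$.

### 4.2 LOWER BOUNDS

The rate $d$ cannot be improved by cuts of any shape. This is the classical Shannon lower bound, which we include for comparison.

**Proposition 5.** *Let $\mu$ be uniform on a $d$-dimensional unit cube. If $\mathbf A$ is the leaf partition of any binary tree of average depth $l$, then $\Delta_a^2(\mathbf A)\ge0.7\cdot4^{-l/d}\Delta_a^2(\mathcal X)$.*

*Proof.* By Kraft's inequality, the leaf of $X$ has entropy at most $l$ bits. So $X$ has differential entropy at least $-l$ given its leaf. Gaussians maximize entropy for a given variance, so this entropy is also at most $\frac d2\log_2(\pi e\,\Delta_a^2(\mathbf A)/d)$. Finally, $\Delta_a^2(\mathcal X)=d/6$ and $6/(\pi e)>0.7$. □

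Next we show that some change to the usual $k$-d tree is necessary. Call a rule *standard* if it chooses the coordinate cyclically, by largest spread or by largest variance, and cuts at the median, mean or midpoint. This includes the dyadic and $k$-d trees of [VKD09].

**Proposition 6.** *Let $\epsilon\in(0,1)$ and suppose $q=\lfloor(\epsilon D/66)^{1/3}\rfloor\ge8$. There is a data set in $\mathbb R^D$ such that every distribution on it has covariance dimension $(1,\epsilon)$, yet every standard rule has $\Delta_a(\mathbf A_q)>\Delta_a(\mathcal X)/2$.*

*Proof.* Let $a=\sqrt\epsilon/4$ and $\zeta=a3^{-q}/\sqrt q$. There is one point for each $J\in\{1,\dots,q\}$ and $z\in\{\pm1\}^q$. Put

$$t=4J+z_J+\sum_{j\le q}3^{-j}z_j.$$

The first $q$ coordinates of the point, in the order used by the cyclic rule, are $z_j(a\mathbf 1\{J=j\}+\zeta)$. The remaining coordinates all equal $t/\sqrt{D-q}$.

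If two points have different pairs $(J,z_J)$, then $|t-t'|\ge1$, and their first $q$ coordinates differ by at most $4a$ in norm. For any other two distinct points, $|t-t'|\ge3^{-q}$ and this norm is at most $2a3^{-q}$. In both cases it is at most $\sqrt\epsilon\,|t-t'|$. So under any distribution, the first $q$ coordinates have total variance at most $\epsilon\operatorname{Var}(t)$. The other coordinates vary along a single line, which proves the claim on dimension.

Consider a cell obtained by fixing fewer than $q$ of the signs $z_j$.

- A coordinate $j\le q$ with a free sign has spread above $2a$ and variance above $a^2/q$.
- A coordinate $j\le q$ with a fixed sign has spread $a$ and variance below $a^2/q$.
- Any other coordinate has spread at most $4q/\sqrt{D-q}<2a$ and variance at most $4q^2/(D-q)<a^2/q$. Here we use $D-q\ge65q^3/\epsilon$.

So a standard rule picks a coordinate with a free sign. That coordinate is symmetric about zero and never equals zero, so the cut just fixes its sign.

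After $q$ levels, $J$ is therefore still uniform in every cell. Its standard deviation is $v=\sqrt{(q^2-1)/12}>2.29$. Each cell has variance at least $(4v-1)^2$, while the root has variance at most $2(4v+3/2)^2$. The ratio exceeds $1/4$. □

On this data set, our rule halves the diameter within a number of levels independent of $D$, by Proposition 3.

## 5 STATISTICAL TASKS

### 5.1 VECTOR QUANTIZATION

A data set may be far more compressible than its covariance dimension suggests. The same tree exploits this as well. Let $\mathrm{OPT}_k$ be the least mean squared error of a quantizer with $k$ codewords.

**Proposition 7.** *For every data set and all $k,m\ge1$, the tree has a pruning with expected average depth at most $\log_2k+O(m)$ and expected quantization error at most $\gamma^{-2}\mathrm{OPT}_k+\mathbb EV_m$. The implied constant is absolute.*

*Proof.* Let $Q$ be the optimal codeword for $X$, and $e(A)=\mathbb E_{\mu_A}\|X-Q\|^2$. Prune at the first $B_j$ with $\gamma^2V_j\le e(B_j)$, or at $B_m$ if that comes first. The error bound follows as in Proposition 3(ii).

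Consider an earlier round, with starting cell $A$, coordinate $i$ and width $h=\gamma\sigma_i$. Let $B$ be the slab of $X$, and let $W=\lfloor X_i/h\rfloor$. A slab $L$ levels below $A$ has relative mass $2^{-L}$. So the mean length of the round is the entropy

$$\mathsf H(B)\le\mathsf I(B;Q)+\mathsf H(W\mid Q)+\mathsf H(B\mid W).$$

By the chain rule, the expectations of the first terms sum over the rounds to at most $\log_2k$.

An integer variable $Z$ has entropy $O(1+\mathbb E|Z|)$. Taking $Z=W-\lfloor Q_i/h\rfloor$ bounds the second term by $O(1+\mathbb E(X_i-Q_i)^2/h^2)$. Its average over $i\sim\pi$ is $O(1+e(A)/(\gamma^2V(A)))=O(1)$.

For the third term, fix $W$, which confines $X_i$ to an interval of length $h$. At most two slabs have data both inside and outside this interval. The same holds for the pieces at any one depth. A slab lying wholly inside the interval has a parent of spread above $h$, which must be such a piece. So there are at most four interior slabs at each depth, and their masses halve from one depth to the next. The entropy is therefore $O(1)$. □

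For example, suppose $\gamma\le1/10$, $\mathrm{OPT}_k>0$, and the cells have covariance dimension $(d,\gamma^2)$. Taking $p=2d$ and $\theta=\gamma^2$ in Proposition 3 gives $\kappa\le\sqrt\gamma$. The tree then reaches error $3\gamma^{-2}\mathrm{OPT}_k$ at average depth

$$\log_2k+O\left(1+d\,\frac{\log(V_0/\mathrm{OPT}_k)}{\log(1/\gamma)}\right).$$

### 5.2 REGRESSION

Suppose each of $n$ data points carries a response $f(x)$ plus independent centered noise of variance at most one, where $f$ is $1$-Lipschitz. Predict by the weighted mean response in each cell of $\mathbf A_l$.

In a cell $A$, the mean squared bias is $\operatorname{Var}_{\mu_A}f\le V(A)$, and the variance of the prediction is at most $2^l/n$. The expected squared error over the data points is thus at most $\mathbb EV(A_l)+2^l/n$.

When the residual in Proposition 3 or 4 vanishes, the best level gives error $O(n^{-2/(H+6)})$, with no dependence on $D$. On a manifold, $H$ can be taken arbitrarily close to $d$, while the minimax exponent is $2/(d+2)$. The remaining gap comes from the additive $4$ in Proposition 1, which we have not optimized.
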